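# A SHORT PROOF OF THE HAN–ZHANG–PANG PIVOT BOUND FOR STRICTLY CONVEX QUADRATIC PROGRAMS ON THE NONNEGATIVE ORTHANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhang, and Pang bounded the number of iterations of the Dantzig–van de Panne–Whinston simplex method, under the least reduced cost rule, for minimizing a strictly convex quadratic function of $n$ nonnegative variables. We derive their theorem from one telescoping sum. The argument applies to every choice of an entering variable with negative reduced cost, lowers their bound on the number of major cycles by a factor of $8n$, and also bounds the total number of pivots.

**Keywords.** Simplex methods, strictly convex quadratic programs, principal pivoting, number of pivots, condition number

## 1. Introduction

This note concerns the number of pivots taken by the simplex method of Dantzig [2] and van de Panne and Whinston [9], called the DvPW algorithm below, on the quadratic program (QP)

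$$\underset{z\in\mathbb{R}^n_+}{\textbf{minimize}}\ \ v(z)\triangleq\tfrac12\,z^\top Mz+q^\top z, \tag{1}$$

where $M$ is symmetric positive definite and $q\in\mathbb{R}^n$. The algorithm passes from one basic feasible solution to the next through a sequence of pivots called a major cycle. We begin with the bound to be proved and the earlier work on which our argument draws.

**The known bound:** Let $\gamma$ and $\delta$ be the largest and the smallest positive components that occur in basic feasible solutions of (1), and let $\operatorname{cond}(M)\triangleq\lambda_{\max}(M)/\lambda_{\min}(M)$ be the ratio of the extreme eigenvalues of $M$. The main theorem of Han, Zhang, and Pang [5, Theorem 2] states that, under the least reduced cost rule, the DvPW algorithm solves (1) within

$$1+8\left(\frac{n\gamma}{\delta}\right)^2\operatorname{cond}(M) \tag{2}$$

major cycles. Their proof, the only one known to us, has four stages. It bounds the decrease of $v$ in a major cycle by means of the least reduced cost. It bounds the optimality gap by means of the same quantity. It solves the resulting recursion to obtain a gap of order $1/t$ after $t$ cycles. Finally, it compares supports to show that a nonoptimal basic feasible solution cannot have a small gap.

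**Linear programs:** Bounds in terms of $\gamma/\delta$ go back to Kitahara and Mizuno [6], who built on Ye's analysis of Markov decision problems [10]. In [7], Kitahara and Mizuno treated arbitrary entering rules by dividing the range of the objective by the least gain of a nondegenerate pivot. We count in the same way. In the linear case the gain involves a reduced cost as well as $\delta$; here the curvature of the objective takes the place of the reduced cost.

**Active-set methods:** The identity that we sum is not new. After dualization, it is the formula for the change of the objective in one step of the method of Goldfarb and Idnani [4]; see [8, Proposition 4.3] for a recent account, where it serves to prove monotonicity and finite termination. We include its short proof. For the related Lawson–Hanson algorithm, Fujishige, Kitahara, and Végh [3] obtained iteration bounds involving a circuit imbalance measure, by way of linear convergence and proximity estimates.

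**Aims of this note:** Our observation is that the Goldfarb–Idnani increments, once their curvature factors are bounded below by $\lambda_{\min}(M)$, telescope over a major cycle. Each major cycle therefore raises $z^\top Mz$ by at least $\lambda_{\min}(M)\delta^2$.

- In Section 2 we deduce the bound $n(\gamma/\delta)^2\operatorname{cond}(M)$ on the number of major cycles, which implies (2). None of the four stages above is needed: the proof never estimates a reduced cost and never compares an iterate with the optimal solution.

- In Section 3, which the main proof does not use, we recover from the same identity the $\mathrm{O}(1/t)$ estimate of [5, Theorem 1]. That estimate concerns the least reduced cost rule when $M$ is positive semidefinite and the optimal value is finite.

The results of [5] on Leontief linear programs and hidden Z-matrices are separate from these and are not considered here.

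## 2. Nonnegatively Constrained Strictly Convex Quadratic Programs

Let $M$ be symmetric positive definite. With every vector $z$ we associate the vector of reduced costs $w\triangleq q+Mz$. Let $\alpha\subseteq\{1,\dots,n\}$ be an index set, possibly empty, whose principal submatrix $M_{\alpha\alpha}$ is nonsingular; this last condition is automatic in the present section. The *basic solution* of $\alpha$ is the unique $z$ that vanishes outside $\alpha$ and has $w_\alpha=0$. It is *feasible* if $z\ge0$.

The constants $\gamma$ and $\delta$ of the introduction are the constants $\gamma_{\rm qp}$ and $\delta_{\rm qp}$ of [5]. They are defined whenever some $q_i$ is negative, as the choice $\alpha=\{i\}$ shows. If $q\ge0$, then every basic feasible solution satisfies $z^\top Mz=-q^\top z\le0$, so it is the optimal solution $z=0$ and no pivot is made. We leave this trivial case aside.

The DvPW algorithm [1, Algorithm 4.2.11] starts from any set $\alpha$ whose basic solution $z$ is feasible, for instance $\alpha=\emptyset$.

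**Step 1** (start of a major cycle). If $w\ge0$, stop. Otherwise choose an index $r$ with $w_r<0$; thus $r\notin\alpha$ and $z_r=0$. The *least reduced cost rule* chooses an $r$ that minimizes $w_r$.

**Step 2** (minor cycle). Determine the direction $d$ by

$$d_r=1,\qquad (Md)_\alpha=0,\qquad d_i=0\ \text{ for } i\notin\alpha\cup\{r\}. \tag{3}$$

Replace $z$ by $z+\theta d$, where $\theta\ge0$ is the largest step that keeps $z\ge0$ and $w_r\le0$.

**Step 3** (pivot). If $w_r=0$, insert $r$ into $\alpha$ and go to Step 1. Otherwise delete from $\alpha$ a blocking index $i$, that is, one with $z_i=0$ and $d_i<0$, and go to Step 2 with the same $r$.

Condition (3) gives $d_\alpha=-(M_{\alpha\alpha})^{-1}M_{\alpha r}$, so Step 2 is the ratio test on the $z_r$-column of the tableau in [5]. Throughout a major cycle, $z$ is nonnegative, $z$ vanishes outside $\alpha\cup\{r\}$, and $w_\alpha=0$. Hence Step 1 is always entered at a basic feasible solution. If the algorithm stops there, then $z\ge0$, $w\ge0$ and $z^\top w=0$, so $z$ solves (1).

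**Lemma 1** (Effect of a minor cycle)**.** In Step 2, put $s\triangleq d^\top Md$. Moving from $z$ to $z+\theta d$ raises $w_r$ by $s\theta$, and

$$(z+\theta d)^\top M(z+\theta d)-z^\top Mz\;=\;s\left[(z_r+\theta)^2-z_r^2\right]. \tag{4}$$

*Proof.* Both $d$ and $z$ vanish outside $\alpha\cup\{r\}$, while $Md$ vanishes on $\alpha$. Hence $s=(Md)_r$, which is the first claim, and $z^\top Md=z_rs$. The left side of (4) is therefore $2\theta z_rs+\theta^2s$. $\square$

**Theorem 1.** Let $M$ be symmetric positive definite. From any basic feasible solution, and with any choices of $r$ in Step 1, the DvPW algorithm finds the unique optimal solution of (1) in at most

$$N\triangleq n\left(\frac{\gamma}{\delta}\right)^2\operatorname{cond}(M)$$

major cycles, and with at most $2N+n$ pivots in all.

*Proof.* Since $d_r=1$, every minor cycle has $s\ge\lambda_{\min}(M)\|d\|_2^2\ge\lambda_{\min}(M)>0$. In particular, the condition $w_r\le0$ makes every step finite. Every major cycle ends, because each repetition of Step 2 has a smaller set $\alpha$.

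In a major cycle, $z_r$ starts at zero and grows by $\theta\ge0$ at each step. Some step is positive, because $w_r$ goes from a negative value to zero. The final value of $z_r$ is thus a positive component of a basic feasible solution, and so it is at least $\delta$. Use $s\ge\lambda_{\min}(M)$ in (4) and sum over the minor cycles. The squares telescope, and we find that

$$\text{each major cycle raises } z^\top Mz \text{ by at least } \lambda_{\min}(M)\,\delta^2 .$$

On the other hand, every basic feasible solution satisfies

$$0\le z^\top Mz\le\lambda_{\max}(M)\,n\gamma^2 .$$

Hence there are at most $N$ major cycles.

Each major cycle inserts exactly one index into $\alpha$, and every other pivot deletes one. Since $|\alpha|\le n$ initially, there are at most $N$ insertions and at most $N+n$ deletions. $\square$

**Remark 1.** The quantity (2) equals $1+8nN$. As $N\ge n$, we have $2N+n\le3N<1+8nN$. Theorem 1 therefore contains [5, Theorem 2], and it shows that (2) remains valid even if every pivot is counted as an iteration.

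**Remark 2.** Steps of length zero are allowed in the proof, so no nondegeneracy assumption is made. For the same reason, the proof is unchanged if a tie between $w_r$ and a blocking $z_i$ is resolved by deleting $i$ first.

**Remark 3.** The bound $N$ is attained for every $n$. Take $M=I$ and $q=-(1,\dots,1)^\top$. The basic feasible solutions are the $0$–$1$ vectors, so $\gamma=\delta=1$ and $N=n$. Started at $z=0$, the algorithm performs exactly $n$ major cycles.

## 3. The Semidefinite Case

Lemma 1 does not require $M$ to be nonsingular. It also yields the convergence estimate of [5, Theorem 1], with the constant $4$ there replaced by $2$. Only the derivation of (5) below differs from the treatment in [5]; the last paragraph of the proof is their argument, included for completeness.

Let $\rho$ be the least value of $\lambda_{\min}(M_{\alpha\alpha})$ over the nonempty sets $\alpha$ with $M_{\alpha\alpha}$ nonsingular, and let $q_-\triangleq\max\{0,-q\}$. Write $(z^t,w^t)$ for the pair $(z,w)$ at the $t$-th visit to Step 1.

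**Proposition 1.** Let $M\neq0$ be symmetric positive semidefinite, and let (1) have a finite optimal value $v_*$. Under the least reduced cost rule, every iterate $z^t$ with $t\ge2$ satisfies

$$v(z^t)-v_*\le\frac{2n\,\lambda_{\max}(M)\,\|q_-\|_2^2}{\rho^2\,(t-1)} .$$

*Proof.* Put $L\triangleq\lambda_{\max}(M)$. The number $s$ is the Schur complement $M_{rr}-M_{r\alpha}(M_{\alpha\alpha})^{-1}M_{\alpha r}$, so $0\le s\le L$. An unbounded step would require $s=0$, and then $v(z+\theta d)=v(z)+\theta w_r\to-\infty$ along a feasible ray, which is excluded. An insertion occurs only when $s>0$, so $M_{\alpha\alpha}$ stays positive definite. Thus the algorithm is well defined.

Within the $t$-th major cycle, let $p\triangleq w_r-w^t_r$. By Lemma 1, $0\le p\le Lz_r$ throughout the cycle. Therefore

$$Ls\left[(z_r+\theta)^2-z_r^2\right]=s\theta\,(2Lz_r+L\theta)\ge s\theta\,(2p+s\theta)=(p+s\theta)^2-p^2 .$$

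The right side telescopes to $(w^t_r)^2$. Since $v(z)=-\frac12z^\top Mz$ at basic solutions, (4) gives

$$v(z^t)-v(z^{t+1})\ge\frac{(w^t_r)^2}{2L}. \tag{5}$$

In particular, no set $\alpha$ recurs in Step 1, and the algorithm stops at an optimal basic solution $z^*$.

From $\rho\|z^*\|_2^2\le(z^*)^\top Mz^*=-q^\top z^*\le\|q_-\|_2\|z^*\|_2$ we obtain $\|z^*\|_1\le R\triangleq\sqrt n\,\|q_-\|_2/\rho$. Put $e_j\triangleq v(z^j)-v_*$ and suppose $e_t>0$, as otherwise there is nothing to prove. For $j<t$, with $r$ the index chosen in cycle $j$, convexity and the least reduced cost rule give

$$e_j\le(w^j)^\top(z^j-z^*)=-(w^j)^\top z^*\le|w^j_r|\,R .$$

Together with (5), this yields

$$\frac1{e_{j+1}}-\frac1{e_j}\ge\frac{e_j-e_{j+1}}{e_j^2}\ge\frac1{2LR^2}.$$

Summing over $j<t$ gives $e_t\le2LR^2/(t-1)$. $\square$

## 4. Conclusions

For a positive definite matrix $M$, the pivot bound of Han, Zhang, and Pang follows from the fact that each major cycle adds at least $\lambda_{\min}(M)\delta^2$ to the bounded quantity $z^\top Mz$. This argument removes a factor of $n$ and the restriction to the least reduced cost rule, and so it answers their question of whether the bound can be improved. The example in Remark 3 has $\gamma/\delta=\operatorname{cond}(M)=1$, and we make no claim that the dependence on these two parameters is best possible.
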